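\documentclass[journal, onecolumn, 11pt]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\naturals}{\mathbb{N}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title{A Short Proof of the Optimal Exponential Bound for
Conditionally Symmetric Martingales with Bounded Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sason found the optimal exponent in the maximal inequality for real-valued,
conditionally symmetric martingales in discrete time, under given bounds on
the jumps and their conditional variances. We give a short, self-contained
proof. The bound is Markov's inequality for the hyperbolic cosine of the
stopped martingale, and its optimality is read off from one term of a
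trinomial expansion. Doob's inequality, Cram\'er's theorem and the
optimization of the exponent are not needed. The proof also applies, with the
same constants, in a separable Hilbert space.
\end{abstract}

\section{Introduction and Main Results}

The inequalities of Hoeffding (1963), Azuma (1967) and Freedman (1975) show
that a martingale with bounded jumps has exponentially small tails. Sason
(2013) determined how much the exponent improves under the following
assumption.

\begin{definition}
A martingale $\{X_k,\F_k\}_{k\ge0}$ with jumps
$\xi_k \triangleq X_k-X_{k-1}$ is {\em conditionally symmetric} if, for each
$k\in\naturals$, the variables $\xi_k$ and $-\xi_k$ have the same
conditional law given $\F_{k-1}$.
\end{definition}

The purpose of this note is to prove Sason's main theorem, including its
optimality assertion, from first principles. Fan, Grama and Liu (2015,
Corollary~2.5) obtained a more general one-sided form of the inequality, in a
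framework based on changes of measure. A general treatment of such bounds
through non-negative supermartingales is given by Howard et al.\ (2020).
Remarks~\ref{rem:comparison} and~\ref{rem:credit} explain what the present
proof saves and what it borrows.

\subsection{Main Results}

The first statement is Theorem~1 of Sason (2013), with the error term in the
optimality assertion sharpened from $o(n)$ to $O(\ln n)$.

\begin{theorem}\label{thm:main}
Let $\{X_k,\F_k\}_{k\ge0}$ be a real-valued, conditionally symmetric
martingale such that, for some $0<\sigma\le d$ and all $k\in\naturals$,
\begin{equation}\label{eq:assumptions}
|\xi_k|\le d,\qquad \ex[\xi_k^2\mid\F_{k-1}]\le\sigma^2\qquad\text{a.s.}
\end{equation}
For $\alpha\ge0$, put $\gamma\triangleq\sigma^2/d^2$,
$\delta\triangleq\alpha/d$ and $M(t)\triangleq1+\gamma(\cosh t-1)$. If
$\delta<1$, define
\begin{equation}\label{eq:exponent}
E(\gamma,\delta)\triangleq\delta x-\ln M(x),\qquad
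x\triangleq\ln\frac{\delta(1-\gamma)
+\sqrt{\delta^2(1-\gamma)^2+\gamma^2(1-\delta^2)}}{\gamma(1-\delta)}.
\end{equation}
Set $E(\gamma,1)\triangleq\ln(2/\gamma)$, and
$E(\gamma,\delta)\triangleq+\infty$ if $\delta>1$. Then, for all
$n\in\naturals$,
\begin{equation}\label{eq:bound}
\pr\Bigl(\max_{1\le k\le n}|X_k-X_0|\ge\alpha n\Bigr)
\le2e^{-nE(\gamma,\delta)}.
\end{equation}
The exponent is optimal. The martingale whose jumps are independent and equal
to $d,0,-d$ with probabilities $\frac\gamma2,1-\gamma,\frac\gamma2$ is
conditionally symmetric and satisfies \eqref{eq:assumptions}, and for fixed
$\gamma\in(0,1]$ and $\delta\in[0,1]$ it has
\begin{equation}\label{eq:optimal}
\ln\pr(X_n-X_0\ge\alpha n)\ge-nE(\gamma,\delta)-O(\ln n),
\qquad n\to\infty.
\end{equation}
\end{theorem}

The condition $\sigma\le d$ costs nothing, since a larger $\sigma$ can be
replaced by $d$. The event in \eqref{eq:optimal} is contained in the event in
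\eqref{eq:bound}, so for this martingale both probabilities decay with the
exact exponent $E(\gamma,\delta)$. For $\delta>1$ both are zero.

\begin{remark}\label{rem:comparison}
Sason's proof uses Jensen's inequality to obtain an exponential
submartingale, and applies Doob's maximal inequality to it. It then bounds
the moment generating function by an extremal lemma for convex functions,
optimizes a free parameter, and adds the bounds for the two tails.
Optimality is deduced from Cram\'er's theorem. The proof below is still an
exponential-moment argument, but it is simpler in three respects.
\begin{enumerate}
\item No theorem about martingales is used. The hypotheses survive stopping,
so Markov's inequality at time $n$ suffices.
\item One recursion treats both tails. Symmetry removes the odd term from the
addition formula for $\cosh$, and the even term is bounded using only
$u^{2l}\le u^2$ for $|u|\le1$ and $l\ge1$.
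\item No large deviations theorem is used, and nothing is optimized. The
upper bound needs no property of $x$. The lower bound counts the paths with
prescribed numbers of steps of each kind, and needs only the quadratic
equation solved by $e^x$.
\end{enumerate}
\end{remark}

\begin{remark}\label{rem:credit}
The individual devices are known, and the contribution here is to combine
them. The closest argument is that of Pinelis (1994, Theorems~3.1 and~3.2),
who applies $\cosh$ to the norm of a vector-valued martingale. Those theorems
do not assume symmetry, and under \eqref{eq:assumptions} they give the larger
factor $1+\gamma(e^t-1-t)$, $t>0$, in place of $M(t)$. Stopping at the first
crossing goes back to Kolmogorov's inequality; see Dzindzalieta (2006) for
the link between terminal and crossing probabilities of conditionally
symmetric martingales. Termwise comparison of power series is standard, and
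Sason (2013) uses it for his Theorem~3. The count of paths is the simplest
instance of the method of types (see Dembo and Zeitouni (1998, Section~2.1)).
\end{remark}

Since the proof never separates the two tails, it is not tied to the real
line.

\begin{corollary}\label{cor:hilbert}
Inequality \eqref{eq:bound} holds for every conditionally symmetric
martingale in a separable real Hilbert space that satisfies
\eqref{eq:assumptions}, where $|\cdot|$ denotes the norm and $\xi_k^2$ means
$|\xi_k|^2$.
\end{corollary}

For $\gamma=1$, Ju\v{s}kevi\v{c}ius and \v{S}ileikis (2026, Theorem~2)
obtained this bound for the terminal value of a martingale in a Euclidean
space. They also use $\cosh$, and in that case they need no symmetry.

For completeness, we record that the same steps give the two companion
bounds, Theorems~3 and~4 of Sason (2013). They are not used in the proof of
Theorem~\ref{thm:main}.

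\begin{theorem}\label{thm:companions}
Let $\{X_k,\F_k\}_{k\ge0}$ be a real-valued, conditionally symmetric
martingale, and let $d>0$. Suppose that $\xi_k\le d$ a.s.\ (equivalently,
$|\xi_k|\le d$ a.s.) for all $k$.

(a) Let $m\ge2$ be even, and suppose that
$\ex[\xi_k^{2l}\mid\F_{k-1}]\le\gamma_{2l}\,d^{2l}$ a.s.\ for all $k$ and
$1\le l\le m/2$, with constants $\gamma_{2l}\ge0$. Then, for all
$\delta,t\ge0$ and $n\in\naturals$,
\begin{equation}\label{eq:moments}
\pr\Bigl(\max_{1\le k\le n}|X_k-X_0|\ge\delta dn\Bigr)
\le2e^{-n\delta t}\Biggl[1+\sum_{l=1}^{m/2-1}
\frac{(\gamma_{2l}-\gamma_m)t^{2l}}{(2l)!}+\gamma_m(\cosh t-1)\Biggr]^n.
\end{equation}

(b) Let $Q_n\triangleq\sum_{k=1}^n\ex[\xi_k^2\mid\F_{k-1}]$. For $z,r>0$ and
$u\triangleq zd/r$,
\begin{equation}\label{eq:freedman}
\pr\Bigl(\exists\,n:\ \max_{1\le k\le n}(X_k-X_0)\ge z,\ Q_n\le r\Bigr)
\le\exp\Bigl(-\frac r{d^2}\bigl[u\sinh^{-1}(u)-\sqrt{1+u^2}+1\bigr]\Bigr).
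\end{equation}
\end{theorem}

\section{Proofs}

Replacing $X_k$ by $(X_k-X_0)/d$, we assume throughout that $X_0=0$ and
$d=1$.

\subsection{Proof of Theorem~\ref{thm:main}}

Fix $n$, and stop the martingale as soon as $|X_k|\ge\delta n$. This
multiplies each $\xi_k$ by an $\F_{k-1}$-measurable indicator, so it
preserves conditional symmetry and \eqref{eq:assumptions}. In terms of the
stopped martingale, still denoted by $\{X_k\}$, the event in \eqref{eq:bound}
is $\{|X_n|\ge\delta n\}$.

Let $t\in\reals$. Since $\xi_k^{2l}\le\xi_k^2$ for $l\ge1$, the power series
of $\cosh$ gives
\begin{equation}\label{eq:series}
\cosh(t\xi_k)\le1+\xi_k^2(\cosh t-1).
\end{equation}
By symmetry $\ex[\sinh(t\xi_k)\mid\F_{k-1}]=0$, so the formula
$\cosh(a+b)=\cosh a\cosh b+\sinh a\sinh b$ yields
\begin{equation}\label{eq:step}
\ex[\cosh(tX_k)\mid\F_{k-1}]
=\cosh(tX_{k-1})\,\ex[\cosh(t\xi_k)\mid\F_{k-1}]
\le M(t)\cosh(tX_{k-1}).
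\end{equation}
Thus $\ex[\cosh(tX_n)]\le M(t)^n$, and by Markov's inequality
\[
\pr(|X_n|\ge\delta n)\le\frac{M(t)^n}{\cosh(t\delta n)}
\le2\bigl(e^{-\delta t}M(t)\bigr)^n.
\]
If $\delta<1$, take $t=x$. Otherwise let $t\to\infty$, so that
$e^{-\delta t}M(t)$ tends to $\gamma/2$ if $\delta=1$ and to $0$ if
$\delta>1$. This proves \eqref{eq:bound}.

\vspace*{0.2cm}
{\em Optimality of the exponent:}
Let the jumps now be independent, taking the value $j\in\{-1,0,1\}$ with
probability $p_j$, where $p_{\pm1}=\gamma/2$ and $p_0=1-\gamma$. They are
symmetric and have variance $\gamma$, so the hypotheses hold in the natural
filtration. For $\delta=1$, \eqref{eq:optimal} follows from
$\pr(X_n\ge n)=(\gamma/2)^n$.

For $\delta<1$, put $q_j\triangleq p_je^{jx}/M(x)$, so that $\sum_jq_j=1$. By
\eqref{eq:exponent}, $y=e^x$ solves
\[
\gamma(1-\delta)y^2-2\delta(1-\gamma)y-\gamma(1+\delta)=0.
\]
Divided by $2y$, this reads $\gamma\sinh x=\delta M(x)$, that is,
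$q_1-q_{-1}=\delta$. Let
\[
n_1\triangleq\lceil nq_1\rceil,\qquad
n_{-1}\triangleq\lfloor nq_{-1}\rfloor,\qquad
n_0\triangleq n-n_1-n_{-1}.
\]
Then $n_1-n_{-1}\ge\delta n$, and $|n_j-nq_j|<1$ for each $j$. In particular
$n_j\ge0$. (If $\gamma=1$, then $n_0=0$ and the index $j=0$ is omitted
below.) Every path with exactly $n_j$ jumps equal to $j$, for each $j$, has
$X_n\ge\delta n$. Comparison with $\int_1^k\ln u\,\mathrm{d}u$ gives
$\ln k!=k\ln k-k+O(\ln n)$ for $1\le k\le n$. Hence, as $n\to\infty$,
\begin{align*}
\ln\pr(X_n\ge\delta n)\ge\ln\Biggl(n!\prod_j\frac{p_j^{n_j}}{n_j!}\Biggr)
&=-\sum_jn_j\ln\frac{n_j}{np_j}+O(\ln n)\\
&=-n\sum_jq_j\ln\frac{q_j}{p_j}+O(\ln n).
\end{align*}
The last sum equals
$\sum_jq_j\bigl(jx-\ln M(x)\bigr)=\delta x-\ln M(x)=E(\gamma,\delta)$, which
proves \eqref{eq:optimal}. \hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:hilbert}}

For vectors $a,b$ we have $|a\pm b|^2=s\pm c$, where $s=|a|^2+|b|^2$ and
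$c=2\langle a,b\rangle$. By the binomial theorem, $(s+c)^l+(s-c)^l$ is
non-decreasing in $|c|$, and $|c|\le2|a||b|$. Summing over $l\ge0$ with
weights $1/(2l)!$ gives
\[
\cosh|a+b|+\cosh|a-b|\le\cosh(|a|+|b|)+\cosh(|a|-|b|)
=2\cosh|a|\cosh|b|.
\]
Take $a=tX_{k-1}$ and $b=t\xi_k$. By symmetry, the two terms on the left have
the same conditional expectation given $\F_{k-1}$. Therefore \eqref{eq:step}
holds for the norms, with ``$\le$'' in place of the equality. The rest of the
proof of \eqref{eq:bound} is unchanged. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:companions}}

The one-step estimates here are those of Sason (2013), and part~(b) follows
the scheme of Freedman (1975).

(a) Stopping preserves the moment bounds. In the power series of
$\cosh(t\xi_k)$, use $\xi_k^{2l}\le\xi_k^m$ for $2l\ge m$. This shows that
$\ex[\cosh(t\xi_k)\mid\F_{k-1}]$ is at most the square bracket in
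\eqref{eq:moments}, which can therefore replace $M(t)$ in \eqref{eq:step} and
in the application of Markov's inequality.

(b) Stop the martingale as soon as $X_k\ge z$, which also stops $\{Q_k\}$.
Since $\{Q_k\}$ is non-decreasing, the event in \eqref{eq:freedman} is the
increasing union of the events $A_n\triangleq\{X_n\ge z,\ Q_n\le r\}$ for the
stopped processes. Let $t=\sinh^{-1}(u)$ and $\theta=\cosh t-1$. By symmetry
and \eqref{eq:series},
\[
\ex[e^{t\xi_k}\mid\F_{k-1}]=\ex[\cosh(t\xi_k)\mid\F_{k-1}]
\le1+\theta(Q_k-Q_{k-1})\le e^{\theta(Q_k-Q_{k-1})}.
\]
As $Q_k$ is $\F_{k-1}$-measurable, induction gives
$\ex[e^{tX_n-\theta Q_n}]\le1$. By Markov's inequality,
$\pr(A_n)\le e^{-tz+\theta r}$, which is the right-hand side of
\eqref{eq:freedman}. Now let $n\to\infty$. \hfill$\blacksquare$

\section*{References}
{\footnotesize\noindent
Azuma, K., 1967. Weighted sums of certain dependent random variables. Tohoku
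Mathematical Journal~19, 357--367.\\
Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications,
second ed. Springer.\\
Dzindzalieta, D., 2006. An exact bound for tail probabilities for a class of
conditionally symmetric bounded martingales. Lietuvos Matematikos
Rinkinys~46 (special issue), 433--438.\\
Fan, X., Grama, I., Liu, Q., 2015. Exponential inequalities for martingales
with applications. Electronic Journal of Probability~20, no.~1, 1--22.\\
Freedman, D., 1975. On tail probabilities for martingales. Annals of
Probability~3, 100--118.\\
Hoeffding, W., 1963. Probability inequalities for sums of bounded random
variables. Journal of the American Statistical Association~58, 13--30.\\
Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J., 2020. Time-uniform
Chernoff bounds via nonnegative supermartingales. Probability Surveys~17,
257--317.\\
Ju\v{s}kevi\v{c}ius, T., \v{S}ileikis, M., 2026. Concentration inequalities
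for vector-valued martingales. arXiv:2610.31449.\\
Pinelis, I., 1994. Optimum bounds for the distributions of martingales in
Banach spaces. Annals of Probability~22, 1679--1706.\\
Sason, I., 2013. Tightened exponential bounds for discrete time,
conditionally symmetric martingales with bounded jumps. Statistics and
Probability Letters~83, 1928--1936. arXiv:1201.0533.
}

\end{document}
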